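\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algorithmic}

\title{No Internal Regret via a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\E}{{\mathbb{E}}}
\newcommand{\G}{{\mathcal{G}}}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\tr}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\ind}[1]{{\bf I}\left\{#1\right\}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\maketitle

\begin{abstract}
We give a short proof that $O(\sqrt{T})$ internal regret is attainable in finite partial monitoring games under local observability, a theorem of Foster and Rakhlin \cite{FR}. The player keeps one exponential weight on each directed edge of the neighborhood graph and samples from the resulting stationary distribution. One flow identity, used twice, shows that the sum of the weights grows slowly. This bounds local internal regret by $8\bar v\sqrt{T\log N}$ in place of the original $4N\bar v\sqrt{6T\log N}$, where $N$ is the number of actions and $\bar v$ is the size of the observability coefficients. The proof allows adaptive opponents and random signals.
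\end{abstract}

\section{Introduction}

Consider a player who repeatedly picks a row of a known loss matrix while an opponent picks a column. After each round she sees only a signal determined by the two choices. She would like to ensure that, after $T$ rounds, little could have been gained by replacing one of her actions with another every time it was played. How small can this internal regret be made?

Cesa-Bianchi, Lugosi, and Stoltz \cite{CLS} asked for a classification of such games by their rates of regret. Bart\'ok, P\'al, and Szepesv\'ari \cite{BPS} identified \emph{local observability} as the condition for the $\sqrt T$ rate against an i.i.d.\ opponent. Foster and Rakhlin \cite{FR} then showed that it suffices against any opponent, and even for internal regret. Their strategy runs $N$ local learners which wake up at random times, and most of their proof controls the estimates that accumulate between these times.

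The closest work to ours, and the simplest treatment of local internal regret that we know, is that of Lattimore and Szepesv\'ari \cite{LSa}. They remove the random times by updating every learner in every round. Their argument still splits the regret into $N$ local games, invokes a regret bound for each, and mixes in uniform exploration to keep the estimates in range. It also extends to degenerate games, which we do not treat. Their later analyses \cite{LSb,LSc} concern external regret, and rest on minimax duality and on moving probability along spanning trees.

This paper proves the guarantee of \cite[Theorem 4.1]{FR}, under the same hypotheses and with a bound smaller by a factor of more than $N$. As in \cite{LSa}, the strategy is part of what is simplified: the bound is proved for Algorithm~\ref{alg} below, rather than for the two-level procedure of \cite{FR}. There are no local learners, stopping times or forced exploration, and no regret bound is imported.

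The approach is as follows. Adding a constant to the observability coefficients makes each pair of neighbors look like a two-armed bandit with nonnegative losses, so that the regret estimates are bounded from above. We exponentiate the cumulative estimates and add them up over all edges. The flow condition cancels the first-order change of this sum. The same condition, tested against the function $i\mapsto 1/p_i$, bounds the second-order change by a multiple of the sum itself. Jensen's inequality finishes the proof.

Several ingredients are borrowed. The flow condition goes back to Foster and Vohra \cite{FV} and Hart and Mas-Colell \cite{HM}. Exponential weights on pairs of actions appear in \cite{CL,SL} for full information, and in \cite{CLS,Stoltz} for partial information. Up to the added constant, our estimator is that of \cite{LSa}, and stationarity is used to control variance both there and by Blum and Mansour \cite{BM}. That nonnegative losses make forced exploration unnecessary is standard for bandits \cite{Stoltz,BC}. Our contribution is to notice that the shift brings this last fact to partial monitoring, and that a single potential then absorbs all the importance weights exactly.

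The proof of the main theorem consists of equation \eqref{eq:split} and Section~\ref{sec:method}. Sections~\ref{sec:local} and~\ref{sec:global} are needed only for passing from local to global regret.

\section{Notation and definitions}

The game is given by a loss matrix $L\in\reals^{N\times M}$, with rows $\ell_1,\ldots,\ell_N$ and $N\ge2$, and a signal matrix $H\in\Sigma^{N\times M}$. In round $t$ the opponent chooses $y_t\in[M]$, possibly at random and with knowledge of all earlier rounds. Simultaneously the player draws $I_t\in[N]$. She loses $L_{I_t,y_t}$ and observes only $\sigma_t=H_{I_t,y_t}$. We write $\E_t$ for expectation given the first $t-1$ rounds and $y_t$.

The cell $C_i$ is the set of $u$ in the simplex $\Delta_M$ for which $i$ minimizes $\ell_i\cdot u$. As in \cite{FR}, there are no dominated actions and no degeneracies: the rows of $L$ are distinct and every cell has dimension $M-1$. Distinct actions are \emph{neighbors}, written $i\sim j$, if $C_i\cap C_j$ has dimension $M-2$. This defines the neighborhood graph $\G$. The symbol $\sum_{i\sim j}$ denotes a sum over \emph{ordered} pairs of neighbors.

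Let $S_i$ have a row for each symbol $\sigma$ in row $i$ of $H$, with $S_i(\sigma,y)=\ind{H_{i,y}=\sigma}$. Let $S_{(i,j)}$ consist of the rows of $S_i$ followed by those of $S_j$.

\begin{definition}[\cite{BPS}]
Local observability holds if for all $i\sim j$ there is a vector $v_{(i,j)}$ with $\ell_j-\ell_i=S_{(i,j)}^\tr v_{(i,j)}$.
\end{definition}

Fix such vectors, and put $\bar v=\max_{i\sim j}\|v_{(i,j)}\|_\infty$ and $B=2\bar v$. If $v'$ and $v''$ are the two blocks of $v_{(i,j)}$, the definition says that $L_{j,y}-L_{i,y}=v'(H_{i,y})+v''(H_{j,y})$. With $\alpha_{ij}=\bar v-v'$ and $\beta_{ij}=\bar v+v''$, this becomes
\begin{equation}\label{eq:split}
L_{i,y}-L_{j,y}=\alpha_{ij}(H_{i,y})-\beta_{ij}(H_{j,y})\quad\text{for all }y,
\qquad 0\le\alpha_{ij},\beta_{ij}\le B .
\end{equation}
The main theorem uses nothing else about the game.

\section{Local and Global Internal Regret}
\label{sec:local}

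The regret for having played $i$ instead of $k$ is
$$R_{ik}=\sum_{t=1}^T\ind{I_t=i}\,(L_{i,y_t}-L_{k,y_t}).$$
The regret with respect to a departure function $\phi:[N]\to[N]$ is then
$$\sum_{t=1}^T(e_{I_t}-e_{\phi(I_t)})^\tr Le_{y_t}=\sum_{i=1}^N R_{i\phi(i)} .$$
Constant maps give external regret, and maps that move a single action give internal regret.

\begin{definition}
A departure function $\phi$ is \emph{local} if, for every $i$, either $\phi(i)=i$ or $\phi(i)\sim i$.
\end{definition}

This class contains the local departure functions of \cite{FR}, which move one action only.

Lemma 3.1 of \cite{FR} states that local and global internal regret are equal. In fact a constant factor is needed. If the rows of $L$ are $(0,3)$, $(1,1)$, $(3,0)$, then the only neighbor of action $1$ is action $2$. Always playing $1$ against the second column gives $R_{12}=2T$ but $R_{13}=3T$. The later papers \cite{BFPRS,LSa} use a comparison with a game-dependent constant. We prove it in a linear form, which passes through expectations.

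\begin{lemma}\label{lem:geometry}
(a) If $u\in\Delta_M\setminus C_i$, then $\ell_j\cdot u<\ell_i\cdot u$ for some $j\sim i$.

(b) There are numbers $\lambda^{ik}_j\ge0$, depending only on $L$, such that $R_{ik}\le\sum_{j:\,j\sim i}\lambda^{ik}_jR_{ij}$ for all $i,k$ and every sequence of moves.
\end{lemma}

\begin{proof}
(a) Consider the sets $\{x\in\Delta_M:\ell_i\cdot x=\ell_j\cdot x\}$ for $j\neq i$, and the affine hulls of $\{u\}\cup(C_i\cap C_j)$ for non-neighbors $j\ne i$. All have dimension at most $M-2$, so some $z\in C_i$ lies in none of them. Let $x\ne u$ be the last point of $C_i$ on the segment from $z$ to $u$. The other cells are closed and cover the rest of the segment, so $x\in C_i\cap C_j$ for some $j\ne i$. Since $z$ is on the line through $x$ and $u$, we must have $j\sim i$. The linear function given by $\ell_i-\ell_j$ is negative at $z$ and zero at $x$, hence positive at $u$.

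(b) Farkas' lemma states that if $c\cdot u\le0$ whenever $a_1\cdot u,\ldots,a_n\cdot u\le0$, then $c$ is a nonnegative combination of $a_1,\ldots,a_n$. By (a) and scaling, it applies to $c=\ell_i-\ell_k$ and the vectors $\ell_i-\ell_j$ ($j\sim i$) and $-e_y$ ($y\in[M]$). Thus $\ell_i-\ell_k\le\sum_{j:\,j\sim i}\lambda^{ik}_j(\ell_i-\ell_j)$ in every coordinate. Sum coordinate $y_t$ over the rounds with $I_t=i$.
\end{proof}

We set $\kappa=\max_{i,k}\sum_j\lambda_j^{ik}$.

\section{Method}
\label{sec:method}

Each ordered pair $i\sim j$ carries a weight $w^t_{ij}$, which is large when the player appears to regret playing $i$ instead of $j$. Regard the weights as rates at which probability moves along the edges. The player samples from a distribution $p^t$ under which inflow equals outflow at every vertex:
\begin{equation}\label{eq:flow}
\sum_{i:\,i\sim j}p^t_i\,w^t_{ij}=p^t_j\sum_{k:\,k\sim j}w^t_{jk}\qquad\text{for all }j .
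\end{equation}

\begin{algorithm}[ht]
\caption{Exponential weights on the edges}
\label{alg}
\begin{algorithmic}[1]
\STATE Set $w^1_{ij}=1$ for all $i\sim j$
\FOR{$t=1,\ldots,T$}
\STATE Find $p^t\in\Delta_N$ with positive entries satisfying \eqref{eq:flow}
\STATE Play $I_t$ drawn from $p^t$ and observe $\sigma_t$
\STATE For all $i\sim j$, set $w^{t+1}_{ij}=w^t_{ij}\exp(\eta\, r^t_{ij})$, where
$$r^t_{ij}=\ind{I_t=i}\,\alpha_{ij}(\sigma_t)-\ind{I_t=j}\,\frac{p^t_i}{p^t_j}\,\beta_{ij}(\sigma_t)$$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $W^t=\sum_{i\sim j}w^t_{ij}$. Condition \eqref{eq:flow} says that $p^t$ is stationary for the Markov chain that moves from $i$ to a neighbor $j$ with probability $w^t_{ij}/W^t$ and otherwise stays put. This chain is irreducible on each connected component of $\G$, so a positive solution exists. It is found by solving a linear system.

\subsection{Main Result}

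\begin{theorem}\label{thm:main}
In a locally observable game, against any opponent, Algorithm~\ref{alg} with $\eta=B^{-1}\sqrt{(\log N)/T}$ satisfies
$$\E R_{ij}\le 8\bar v\sqrt{T\log N}\qquad\text{for all }i\sim j .$$
Consequently, with the supremum over all local departure functions,
$$\sup_\phi\E\left\{\sum_{t=1}^T(e_{I_t}-e_{\phi(I_t)})^\tr Le_{y_t}\right\}\le 8N\bar v\sqrt{T\log N}\le 4N\bar v\sqrt{6T\log N}.$$
\end{theorem}

Taking expectations in Lemma~\ref{lem:geometry}(b) gives the global statement.

\begin{corollary}\label{cor:global}
Algorithm~\ref{alg} satisfies $\E R_{ik}\le8\kappa\bar v\sqrt{T\log N}$ for all $i,k$. Its expected regret with respect to any departure function, and in particular any fixed action, is at most $N$ times this bound.
\end{corollary}

\subsection{Estimating loss differences}

\begin{lemma}\label{lem:estimate}
For all $i\sim j$,
$$r^t_{ij}\le B,\qquad \E_t\, r^t_{ij}=p^t_i\,(L_{i,y_t}-L_{j,y_t}),\qquad \E_t\,(r^t_{ij})^2\le B^2\left(1+\frac{p^t_i}{p^t_j}\right).$$
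In particular, $\E\sum_{t=1}^T r^t_{ij}=\E R_{ij}$.
\end{lemma}

\begin{proof}
Omit $t$, and let $a=\alpha_{ij}(H_{i,y})$ and $b=\beta_{ij}(H_{j,y})$, both in $[0,B]$. The estimate equals $a$ with probability $p_i$, equals $-bp_i/p_j$ with probability $p_j$, and is zero otherwise. So it is at most $B$. Its mean is $p_i(a-b)$, where $a-b=L_{i,y}-L_{j,y}$ by \eqref{eq:split}. Its second moment is $p_i(a^2+b^2p_i/p_j)$.
\end{proof}

\subsection{Regret Analysis}

\begin{lemma}\label{lem:potential}
If $\eta B\le1$, then $\E_t W^{t+1}\le(1+2\eta^2B^2)\,W^t$.
\end{lemma}

\begin{proof}
Omit $t$. Multiplying \eqref{eq:flow} by $f_j$ and summing over $j$ gives
\begin{equation}\label{eq:identity}
\sum_{i\sim j}w_{ij}\,p_i\,f_j=\sum_{i\sim j}w_{ij}\,p_i\,f_i\qquad\text{for every }f\in\reals^N .
\end{equation}
Since $e^x\le1+x+x^2$ for all $x\le1$, Lemma~\ref{lem:estimate} yields
$$\E_tW^{t+1}\le W+\eta\sum_{i\sim j}w_{ij}\,p_i\,(L_{i,y}-L_{j,y})+\eta^2B^2\Bigg(W+\sum_{i\sim j}w_{ij}\,\frac{p_i}{p_j}\Bigg).$$
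The first sum is $0$, by \eqref{eq:identity} with $f_i=L_{i,y}$. The second sum is $W$, by \eqref{eq:identity} with $f_i=1/p_i$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
If $T<\log N$, then \eqref{eq:split} already gives $R_{ij}\le BT\le B\sqrt{T\log N}$. Otherwise $\eta B\le1$. By Jensen's inequality, the two lemmas, and $W^1\le N^2$,
\begin{equation}\label{eq:jensen}
\eta\,\E R_{ij}=\E\log w^{T+1}_{ij}\le\log\E W^{T+1}\le2\log N+2\eta^2B^2T=4\log N .
\end{equation}
Hence $\E R_{ij}\le4B\sqrt{T\log N}=8\bar v\sqrt{T\log N}$. The regret with respect to a local $\phi$ is a sum of at most $N$ such terms.
\end{proof}

\paragraph{Remark (high probability)} A small change gives a bound on the realized regret. Let $\eta B\le1/2$ and update by $w^{t+1}_{ij}=w^t_{ij}/(1-\eta r^t_{ij})$. Since $1/(1-x)\le1+x+2x^2$ for $x\le1/2$, the proof of Lemma~\ref{lem:potential} gives $\E W^{T+1}\le N^2e^{4\eta^2B^2T}$. The ratio $e^{\eta R_{ij}}/w^{T+1}_{ij}$ is a product of positive factors, one per round. With $a,b$ as in Lemma~\ref{lem:estimate}, each has conditional mean
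$$1+p_i\big[e^{\eta(a-b)}(1-\eta a)-1+\eta b\big]\le1+p_i\big[e^{-\eta b}-1+\eta b\big]\le1+\eta^2B^2/2 .$$
So the sum $Z$ of these ratios over $i\sim j$ has $\E Z\le N^2e^{\eta^2B^2T/2}$, while $e^{\eta R_{ij}}\le Z\,W^{T+1}$. Put $\Lambda=\log(2N^2/\delta)$ and $\eta=\frac{2}{3B}\sqrt{\Lambda/T}$. By Markov's inequality for $Z$ and for $W^{T+1}$, with probability at least $1-\delta$,
$$\max_{i\sim j}R_{ij}\le2\Lambda/\eta+\tfrac92\eta B^2T=12\bar v\sqrt{T\Lambda}.$$
If this $\eta$ exceeds $1/(2B)$, the bound holds for any strategy, because $R_{ij}\le BT$.

\section{Internal Regret beyond the Neighborhood}
\label{sec:global}

Corollary 4.1 of \cite{FR} states a global bound without the factor $\kappa$, but derives it from the equality discussed in Section~\ref{sec:local}. We show that this bound is nevertheless attainable, with its stated constant. The potential is unchanged. The sampling rule borrows the water transfer construction and the minimax step that Lattimore and Szepesv\'ari \cite{LSb,LSc} used for external regret, and places the former inside the fixed point. We do not claim that this rule is computationally efficient.

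\begin{theorem}\label{thm:global}
In a locally observable game there is a strategy with $\max_{i,k}\E R_{ik}\le4N\bar v\sqrt{6T\log N}$ against any opponent.
\end{theorem}

\begin{proof}
If $u\in\Delta_M$ has a unique best response, Lemma~\ref{lem:geometry}(a) lets us attach every other action to a strictly better neighbor. This gives a spanning tree $\tau_u$ of $\G$, rooted at the best response. In particular $\G$ is connected, so $R_{ik}\le NBT$ and we may assume $T\ge\log N$. Set $\eta=(NB)^{-1}\sqrt{2\log N/(3T)}$, so that $\eta NB\le1$.

Keep weights $w^t_{ik}=\exp(\eta\sum_{s<t}r^s_{ik})$ on all ordered pairs $i\ne k$, with sum $W^t$. We will choose the play and the estimates so that
\begin{equation}\label{eq:goal}
\E_t\,r^t_{ik}=\E_t\big[\ind{I_t=i}(L_{i,y_t}-L_{k,y_t})\big],\qquad \E_tW^{t+1}\le(1+3\eta^2N^2B^2)\,W^t .
\end{equation}
As in \eqref{eq:jensen}, this gives $\E R_{ik}\le2\eta^{-1}\log N+3\eta N^2B^2T=4N\bar v\sqrt{6T\log N}$.

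Fix a round and omit $t$. Let $Q$ be the row-stochastic matrix with $Q_{ik}=w_{ik}/W$ for $i\ne k$. All its entries are positive, and its off-diagonal entries sum to $1$.

\emph{Playing with a given tree.} Let $\tau$ be a rooted spanning tree of $\G$. Let $A(k)$ be the set of vertices on the path from $k$ to the root, ends included, and put $U_{km}=\ind{m\in A(k)}/|A(k)|$. The stochastic matrix $QU$ is positive, so it has a positive stationary distribution $p=p^\tau$, written as a row vector. From $p_m=\sum_{k:\,m\in A(k)}(pQ)_k/|A(k)|$ we get
\begin{equation}\label{eq:tree}
\sum_{k:\,m\in A(k)}\sum_i p_iQ_{ik}\le Np_m,\qquad\text{and}\qquad p_i\le p_m\ \text{ if }m\in A(i).
\end{equation}
The second claim holds because every $A(k)$ containing $i$ then contains $m$.

Let $P_{ik}\subseteq(A(i)\setminus\{i\})\cup A(k)$ be the set of vertices other than $i$ on the tree path from $i$ to $k$. Add up \eqref{eq:split} along this path and group the terms by vertex. Each interior vertex receives a function with values in $[-B,B]$. Subtract $B$ from each of these and add the total to the function at $i$. The result is a representation
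$$L_{i,y}-L_{k,y}=\sum_m g_{ik}(m,H_{m,y}),$$
where $g_{ik}(m,\cdot)$ takes values in $[0,(N-1)B]$ for $m=i$, in $[-2B,0]$ for $m\in P_{ik}$, and is zero otherwise.

Draw $I$ from $p$, observe $\sigma$, and set $r_{ik}=p_i\,g_{ik}(I,\sigma)/p_I$. Given $\tau$, its mean is $p_i(L_{i,y}-L_{k,y})$, which yields the first part of \eqref{eq:goal}. Using $e^x\le1+x+x^2$ on $[0,1]$ and $e^x\le1+x+x^2/2$ for $x\le0$,
$$\E_t[e^{\eta r_{ik}}\mid\tau]\le1+\eta p_i(L_{i,y}-L_{k,y})+\eta^2B^2\Bigg((N-1)^2+2\sum_{m\in P_{ik}}\frac{p_i}{p_m}\Bigg).$$
Now average with the weights $Q_{ik}$, $i\neq k$. In $\sum_{i\ne k}Q_{ik}\sum_{m\in P_{ik}}p_i/p_m$, by \eqref{eq:tree}, the terms with $m\in A(k)$ contribute at most $N^2$, and those with $m\in A(i)\setminus\{i\}$ at most $N-1$. Since $(N-1)^2+2(N^2+N-1)=3N^2-1$,
$$\E_t[W^{t+1}\mid\tau]\le\big(1+\eta D(\tau,e_y)+3\eta^2N^2B^2\big)W,\qquad\text{where } D(\tau,u)=p^\tau Lu-p^\tau QLu .$$

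\emph{Choosing the tree.} Let $u$ have a unique best response, and take $\tau=\tau_u$ and $f=Lu$. Then $f$ decreases towards the root, so $Uf\le f$ and $pf=pQUf\le pQf$. That is, $D(\tau_u,u)\le0$. Such $u$ are dense and there are finitely many trees, so $\min_\tau D(\tau,u)\le0$ on all of $\Delta_M$. As $D$ is linear in $u$, von Neumann's minimax theorem gives a distribution $\mu$ over trees, depending only on the weights, with $\sum_\tau\mu_\tau D(\tau,e_y)\le0$ for every $y$. Drawing $\tau$ from $\mu$ yields the second part of \eqref{eq:goal}.
\end{proof}

\section{Random Signals}

Finally, let each $H_{i,y}$ be a distribution on a finite alphabet, and let $\sigma_t$ be drawn from $H_{I_t,y_t}$. Following \cite[Section 5]{FR}, define local observability as before, with $S_i(\sigma,y)$ now the probability of $\sigma$ under $H_{i,y}$. The columns of $S_i$ still sum to one, so the same shift by $\bar v$ gives
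$$L_{i,y}-L_{j,y}=\sum_\sigma S_i(\sigma,y)\,\alpha_{ij}(\sigma)-\sum_\sigma S_j(\sigma,y)\,\beta_{ij}(\sigma),\qquad0\le\alpha_{ij},\beta_{ij}\le B .$$
In the proof of Lemma~\ref{lem:estimate}, $a$ and $b$ become random variables in $[0,B]$ whose means differ by $L_{i,y}-L_{j,y}$, and all its conclusions persist. Likewise, the functions $g_{ik}$ of Section~\ref{sec:global} keep their ranges and represent the loss differences in the mean. Signals enter the proofs of Theorems~\ref{thm:main} and~\ref{thm:global} in no other way. Both theorems and Corollary~\ref{cor:global} therefore hold for random signals, with the same constants.

\end{document}
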